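# Player-Compatible Learning and Index Rules: A Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He show that under rational learning and weighted fictitious play, a player who is more compatible with a strategy uses it at least as often. They conjecture that other natural learning rules share this property. We characterize the rules that do, for non-interacting players in factorable games with an outside option and at least two risky strategies. We allow rules that randomize or depend on age, provided they ignore dominated strategies and respond to decisive evidence. If the comparison holds from every common state and age, for even one survival chance in $(0,1)$, then outside a null set of payoffs the rule is a deterministic, age-independent index rule. Its indices are monotone and commute with positive affine transformations of payoffs. Conversely, all such indices yield the comparison under suitable tie-breaking. Thompson sampling and one-step lookahead reverse the comparison in three-strategy games. So does discounted rational learning, under every non-geometric lifetime distribution with finite mean.

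## 1 Introduction

Since Fudenberg and Levine (1993), steady-state learning models have explained deviations from equilibrium as experiments. Fudenberg and He (2021), henceforth FH, use this idea to compare the deviations of different players. Player $i$ is *more player-compatible* with a strategy than player $j$ if that strategy is strictly optimal for $i$ whenever it is weakly optimal for $j$. In isomorphically factorable games with common initial conditions, FH prove that $i$ then plays it at least as often as $j$ does. This comparison is the learning foundation for player-compatible equilibrium (PCE).

FH establish the comparison for rational learning and weighted fictitious play. Both are *index rules*: they score each strategy using only its own record, and play the one with the top score. FH conjecture that the comparison extends to other natural models, such as the heuristics of Francetich and Kreps (2020a,b). This paper shows that, within a broad class of rules, the comparison forces the index structure.

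Section 2 defines that class. Its rules may randomize, may depend on age, and may compare strategies in arbitrary ways. We assume that they ignore dominated strategies and that a surprising observation can overturn a confident belief.

Section 3 gives the characterization. Suppose there are an outside option and at least two risky strategies, and the comparison holds from every common state and age. Then, except at payoffs that produce ties, the rule is a deterministic and age-independent index rule. Moreover, each index is monotone in payoffs and commutes with their positive affine transformations. For non-interacting players, these two properties are also sufficient.

The difficulty is that the hypothesis concerns only lifetime frequencies at one survival chance, and many different sequences of play have the same frequencies. We recover the sequence by using a second risky strategy as a test. A *trap* looks mediocre but captures any agent who tries it. An agent who hesitates over a promising strategy falls into the trap when her outside option is poor, even though a poor outside option makes her more compatible with that strategy. A *decoy* looks attractive and disappoints at once. It reveals whether a one-period delay can end an agent's willingness to experiment. These tests determine behavior with one undominated risky strategy. An induction then determines it with any number.

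Section 4 shows that departures from the index form can have large effects. Thompson sampling satisfies the comparison with two strategies. With three, it can lead the less compatible player to use a strategy almost always and the more compatible one almost never. Section 5 shows that geometric lifetimes are also necessary for FH's result on rational agents. Every other lifetime distribution with finite mean admits reversals by an arbitrarily large factor.

### 1.1 Related Work

#### 1.1.1 Comparisons of Experimentation

Fudenberg and He (2018) prove the comparison for rational senders in signaling games, using a coupling argument. FH extend that argument to index policies that satisfy an "index compatibility" condition, and our sufficiency proof reuses it. Fudenberg and He (2026) compute exact limiting ratios of experimentation frequencies for patient rational senders with geometric lifetimes. These papers derive the comparison from assumptions on the learning rule. We derive the form of the rule from the comparison.

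#### 1.1.2 Index Policies and Monotonicity

The interpretation of an index as a break-even outside option, and the description of index play by running minima, are classical (Whittle, 1980; Weber, 1992). Berry and Fristedt (1985, Chapter 6) show that the index theorem essentially requires geometric discounting. Theorem 2 shows that the ordinal comparison between players requires it as well.

In mechanism design, Babaioff, Sharma, and Slivkins (2014) characterize deterministic truthful bandit mechanisms. Babaioff, Kleinberg, and Slivkins (2015) show that certain confidence-bound algorithms allocate monotonically in bids. There each arm has a one-dimensional bid, whereas player compatibility compares entire payoff functions through their best replies.

Our indices are the invariant biseparable functionals of Ghirardato, Maccheroni, and Marinacci (2004). Their max-min representation appears in Chandrasekher, Frick, Iijima, and Le Yaouanq (2022).

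## 2 Learning Rules and Player Compatibility

### 2.1 Factorable Games with an Outside Option

Two player roles share the strategy set $\mathbb S=\{0,1,\dots,K\}$. Strategy $0$, called **Out**, has a known payoff $u_0$ and reveals nothing. Each *risky* strategy $s\ge1$ produces an observed outcome in a finite set $A_s$ with $|A_s|\ge2$. It pays according to a one-to-one function $u_s:A_s\to\mathbb R$. A *payoff* is any such list $u=(u_0,\dots,u_K)$. Inequalities between payoff functions are pointwise.

An outcome of $s$ is a profile of third parties' actions at the information sets relevant to $s$. These information sets are disjoint across strategies and are the same for both roles. In FH's terms, the roles are non-interacting and the game is isomorphically factorable for them. Two sender types in a signaling game with an outside option are an example.

A *social distribution* is $\sigma\in\times_{s\ge1}\Delta(A_s)$, and $u_s(\sigma)$ is the expected payoff of $s$. We write a pure social distribution as $a=(a_s)_{s\ge1}$. FH's compatibility relation becomes the following.

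**Definition 1.** For $s\in\mathbb S$, write $u\succsim_s u'$ if $s$ is the unique best reply under $u$ to every full-support $\sigma$ to which it is a best reply under $u'$.

### 2.2 Learning Rules

For each risky $s$, an agent keeps a *state* in some set $X_s$. This might be a belief, a vector of counts, or an initial condition together with all past outcomes of $s$. Playing $s$ and observing $a\in A_s$ changes its state from $y$ to a state denoted $ya$, and leaves the other states alone. We write $ya^n$ for the result of $n$ such observations.

A *learning rule* gives choice probabilities $r(u,x,t)\in\Delta(\mathbb S)$ for each payoff $u$, state $x\in\times_sX_s$, and age $t\ge0$. Fix a survival chance $\gamma\in(0,1)$, on which the rule may depend. The *lifetime play* of an agent who starts from $(x,t)$ and faces independent draws from $\sigma$ is

$$\phi_s(u;x,t,\sigma)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P[\text{she plays } s\text{ at age }t+n].$$

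**Definition 2.** A rule *respects player compatibility* at $\gamma$ if $u\succsim_s u'$ implies $\phi_s(u;x,t,\sigma)\ge\phi_s(u';x,t,\sigma)$ for all $x,t,\sigma$.

For an age-independent rule, this is the conclusion of FH's Theorem 2, with $x$ as the common initial condition. For an age-dependent rule, it also requires that conclusion of older agents who share a state.

### 2.3 Two Assumptions

**Assumption 1** (Dominated strategies are ignored). If $s$ is risky and $u_s<u_0$, then $r_s(u,x,t)=0$ and $r(u,x,t)$ does not depend on $x_s$. If $u_s>u_0$ for some risky $s$, then $r_0(u,x,t)=0$.

The *solo payoff* $\langle s,v,m\rangle$ gives $v$ to $s$ and $m$ to **Out**. It gives each other risky strategy $m$ plus a fixed, negative, one-to-one function. Under Assumption 1, the probability of choosing $s$ depends on the state only through $y=x_s$. Call this probability $p_s(v,m;y,t)$.

**Assumption 2** (Response to decisive evidence). Each risky $c$ has outcomes $\alpha\ne\beta$ and states $z^1,z^2,\ldots\in X_c$ with the following property. For all one-to-one $w$, all $m\notin\{w(\alpha),w(\beta)\}$, and all $n,t\ge0$, as $N\to\infty$,

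$$p_c(w,m;z^N\alpha^n,t)\to\mathbf 1\{w(\alpha)>m\},\qquad p_c(w,m;z^N\beta^{n+1},t)\to\mathbf 1\{w(\beta)>m\}.$$

That is, the agent can start out nearly sure of $\alpha$, yet become nearly sure of $\beta$ if that is what she sees. For a Bayesian, take independent Dirichlet priors with parameter $1/N$ on the actions in $\alpha$ and $1/N^2$ on all others. The two posteriors above then converge to certainty of $\alpha$ and certainty of $\beta$. So Assumption 2 holds for any belief-based rule that best responds in the limit as its belief approaches certainty of an outcome.

With ties broken in a fixed order, both assumptions hold for rational learning, Thompson sampling, one-step lookahead, and posterior-quantile rules with levels in $(0,1)$. They hold for weighted fictitious play with the same numbers as initial counts.

## 3 A Characterization of Player-Compatible Rules

**Definition 3.** A function $I:\mathbb R^{A}\to\mathbb R$ is *invariant* if it is nondecreasing and $I(\lambda v+\kappa)=\lambda I(v)+\kappa$ for all $\lambda>0$ and $\kappa\in\mathbb R$. It is *strictly increasing* if $v\ge w$ and $v\ne w$ imply $I(v)>I(w)$.

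A *family of invariant indices* specifies an invariant function $I_s(y,\cdot)$ for every risky $s$ and $y\in X_s$. At $(u,x)$, the index of $s$ is $I_s(x_s,u_s)$ and the index of **Out** is $u_0$. An *index rule* always plays a strategy with the highest index.

Call $u$ *tie-free at $x$* if the $K+1$ sets

$$\{u_0\}\quad\text{and}\quad\{I_s(y,u_s): y\text{ is reachable from }x_s\},\quad s=1,\dots,K,$$

are pairwise disjoint. Here $x_s$ counts as reachable from itself. These sets are countable, so adding constants $(\theta_k)_{k\in\mathbb S}$ to the strategies' payoffs makes any $u$ tie-free for almost every $\theta$. Hence, for each $x$, almost every payoff is tie-free.

**Theorem 1.**

*(a) Let $K\ge2$, and let $r$ satisfy Assumptions 1 and 2. Suppose $r$ respects player compatibility at some $\gamma\in(0,1)$. Then there is a unique family of invariant indices such that, for all $x$, all $t$, and all $u$ tie-free at $x$, $r(u,x,t)$ assigns probability one to the strategy with the highest index. The hypothesis is needed only for pure social distributions.*

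*(b) For any $K\ge1$ and any family of invariant indices, consider the index rule that breaks ties by the unweighted average of $u_s$, and then by a fixed order. This rule respects player compatibility at every $\gamma$. If the indices are strictly increasing, ties may be broken arbitrarily.*

All proofs appear in the Appendix.

Invariant functions are exactly those of the form

$$I(v)=\max_{Q\in\mathcal Q}\ \min_{q\in Q}\ q\cdot v,$$

where $\mathcal Q$ is a collection of nonempty compact convex sets of beliefs (see the remark after Lemma 6). Weighted fictitious play uses a single belief. The Gittins index maximizes over FH's synthetic correlated profiles. Theorem 1 allows any other combination of optimism and pessimism of this form, varying arbitrarily with a strategy's own state.

It does not allow the index to vary with age. For example, Bayes-UCB (Kaufmann, Cappé, and Garivier, 2012) scores each strategy by a posterior quantile of its expected payoff. With quantile levels in $(0,1)$, it respects player compatibility when the level depends only on that strategy's own sample size. If $K\ge2$ and the level is instead a nonconstant function of age, it violates Definition 2.

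Assumption 2 cannot be dropped from part (a). Thompson sampling from a prior that is never updated satisfies Assumption 1 and respects player compatibility, but it randomizes. The condition $K\ge2$ cannot be dropped either.

**Proposition 1.** *Let $K=1$. Suppose $u\succsim_s u'$ implies $r_s(u,x,t)\ge r_s(u',x,t)$ for all $x,t$. Then $r$ respects player compatibility at every $\gamma$.*

Thompson sampling with full-support densities satisfies this hypothesis, because it best responds to a random full-support $\sigma$ whose distribution does not depend on $u$. It therefore yields FH's comparison for same-side players in their link-formation game.

## 4 Examples of Reversals

In both examples $K=2$, each risky strategy has outcomes $G$ and $B$, and the common prior is independent across strategies. A pair of payoffs lists $G$ first. Player $i$ has a higher payoff from strategy 1 and a worse outside option than $j$, so $u^i\succsim_1u^j$.

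### 4.1 Thompson Sampling

**Example 1.** Each period the agent draws $\sigma$ from her posterior and best responds to it (Thompson, 1933).

| | Out | Strategy 1 | Strategy 2 |
|---|---|---|---|
| $i$ | $-2$ | $(4,-3)$ | $(6,-1)$ |
| $j$ | $0$ | $(3,-4)$ | $(6,-1)$ |

Fix $q\in(0,1)$. The prior on the probability of $G$ is $\mathrm{Beta}(\epsilon q,\epsilon(1-q))$ for strategy 1 and $\mathrm{Beta}(\epsilon^2,\epsilon)$ for strategy 2. In fact both strategies always yield $G$.

As $\epsilon\to0$, choice probabilities converge at every finite history on the path of play, so lifetime play converges too. In the limit, an untried strategy 1 is drawn as surely $G$ with probability $q$, and as surely $B$ otherwise. An untried strategy 2 is drawn as surely $B$. Any strategy already tried is drawn as surely $G$.

So $j$ plays **Out** until his first favorable draw, and strategy 1 from then on. If $i$'s first draw is favorable, she also plays strategy 1 forever. If it is not, she plays strategy 2, receives 6, and never leaves. Thus

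$$\phi_1(u^i)\to q,\qquad \phi_1(u^j)\to\frac{q}{1-\gamma+\gamma q}>q.$$

The comparison fails for every $\gamma\in(0,1)$. With $q=\sqrt{1-\gamma}$, these two limits tend to $0$ and $1$ as $\gamma\to1$. ♦

### 4.2 One-Step Lookahead

**Example 2.** The agent scores a strategy by its current expected payoff plus the expected myopic value of the next period. This is a form of the knowledge-gradient rule (Ryzhov, Powell, and Frazier, 2012).

| | Out | Strategy 1 | Strategy 2 |
|---|---|---|---|
| $i$ | $-10$ | $(65,-35)$ | $(30,-52)$ |
| $j$ | $0$ | $(64,-36)$ | $(30,-52)$ |

The priors are $\mathrm{Beta}(\epsilon,3\epsilon)$ for strategy 1 and $\mathrm{Beta}(\epsilon,\epsilon)$ for strategy 2. As $\epsilon\to0$, the initial scores of strategies $0,1,2$ converge to $(0,5,4)$ for $j$ and $(-20,-5/4,-1)$ for $i$. So $j$ begins with strategy 1 and $i$ with strategy 2.

Each of them stays with a strategy as long as it yields only $G$. For instance, $i$'s limiting scores after $G$ are $(20,115/4,60)$. If strategy 1 yields $B$, then $j$'s scores become $(0,-36,4)$ and he moves to strategy 2. Posterior means after any positive number of identical outcomes are within $3\epsilon$ of their limits, so one small $\epsilon$ works at all of these histories.

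Against $(G,G)$, therefore, $\phi_1(u^i)=0$ and $\phi_1(u^j)=1$ for every $\gamma$. Against $(B,G)$, we have $\phi_1(u^i)=0$ and $\phi_1(u^j)=1-\gamma$. In the second case strategy 1 is a vanishing tremble as $\gamma\to1$, and only the less compatible player ever makes it. ♦

## 5 Rational Learning with General Lifetimes

Now let $\pi_t$ be the probability of surviving to age $t$, with $1=\pi_0\ge\pi_1\ge\cdots$ and $\sum_t\pi_t<\infty$. A rational agent with patience $\delta\in(0,1)$ maximizes expected payoffs weighted by $\delta^t\pi_t$. Her lifetime play, measured from birth, is

$$\phi_s=\frac{\sum_t\pi_t\,\mathbb P[\text{she plays }s\text{ at age }t]}{\sum_t\pi_t}.$$

Lifetimes are *geometric* if $\pi_t=\gamma^t$ for some $\gamma\in[0,1)$. This is the case covered by FH's Theorem 2.

**Theorem 2.** *Fix any non-geometric lifetime distribution with finite mean and any $\delta\in(0,1)$. There is a game with **Out** and two binary-outcome risky strategies, a strategy $s$, payoffs $u^i\succsim_s u^j$, a pure social distribution, and a sequence of common independent priors with full-support densities, along which all optimal policies satisfy*

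$$\phi_s(u^i)\to0\qquad\text{and}\qquad\liminf\phi_s(u^j)>0.$$

Thus no bound $\phi_s(u^i)\ge C\phi_s(u^j)$ with $C>0$ holds across priors. The theorem covers every fixed lifetime of at least two periods, as in Fudenberg and Levine (1993). It also covers distributions arbitrarily close to geometric.

## 6 Concluding Discussion

Under our two assumptions, and with at least two risky strategies, FH's comparison characterizes invariant index rules up to ties. Their conjecture therefore holds for a large family of optimistic and pessimistic heuristics. It fails for fresh randomization each period, for age-dependent exploration, and for lookahead rules such as that of Example 2.

Three limits of the analysis should be noted. Assumption 1 excludes rules that keep playing dominated strategies, such as $\epsilon$-greedy and logit choice. Theorem 1(b) concerns non-interacting players, whereas FH also allow interaction for their two rules. Finally, like FH's Theorem 2, our results compare play against a given social distribution. They do not determine which steady states arise in the limit of long lives and high patience with priors held fixed.

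# Appendix

## A Proof of Theorem 1(a)

Throughout this section, $r$ satisfies the hypotheses of Theorem 1(a) and social distributions are pure.

### A.1 Basic Comparisons

Two sufficient conditions follow directly from Definition 1.

- **(Shift)** If some $\kappa\in\mathbb R$ satisfies $u_s>u'_s+\kappa$ and $u_k\le u'_k+\kappa$ for all $k\ne s$, then $u\succsim_s u'$.
- **(Scale)** If each risky $k$ has some $\lambda_k>0$ with $u_k-u_0<\lambda_k(u'_k-u'_0)$, then $u\succsim_0u'$.

Let $f_s(v,m;y,t,a_s)$ be the lifetime play of $s$ under $\langle s,v,m\rangle$. By Assumption 1, the lifetime play of **Out** under this payoff is $1-f_s$. For any $u$ and risky $s$,

$$\phi_s(u;x,t,a)\le f_s(u_s,m;x_s,t,a_s)\quad\text{if }m<u_0,\tag{1}$$

$$\phi_s(u;x,t,a)\ge f_s(u_s,m;x_s,t,a_s)\quad\text{if }m>u_k\text{ for all }k\in\mathbb S\setminus\{s\},\tag{2}$$

$$\phi_0(u;x,t,a)\le 1-f_s(u_s,m;x_s,t,a_s)\quad\text{if }m>u_0.\tag{3}$$

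Indeed, the three conditions imply, respectively, $\langle s,u_s,m\rangle\succsim_s u$, $u\succsim_s\langle s,u_s,m\rangle$, and $\langle s,u_s,m\rangle\succsim_0u$.

By (1), $f_s$ is nonincreasing in $m$. Call $m$ *regular for $(v,y)$* if $f_s(v,\cdot\,;y',t,a)$ is continuous at $m$ for all $t$, all $a\in A_s$, and all $y'$ reachable from $y$. All but countably many $m$ are regular. When $u_0$ is regular for $(u_s,x_s)$, (1) and (3) also hold at $m=u_0$.

Assumption 2 and dominated convergence give, for $m\notin\{w(\alpha),w(\beta)\}$,

$$f_c(w,m;z^N,t,\alpha)\to\mathbf 1\{w(\alpha)>m\},\qquad f_c(w,m;z^N\beta,t,\beta)\to\mathbf 1\{w(\beta)>m\}.\tag{4}$$

If also $w(\alpha)<m$ and $z\in\{z^N,z^N\alpha\}$, then for *every* outcome $b\in A_c$,

$$f_c(w,m;z,t,b)\le\sum_{n\ge0}\gamma^np_c(w,m;z,t+n)\to0.\tag{5}$$

The inequality follows by conditioning on the first play of $c$.

Finally, $(1-\gamma)r_k\le\phi_k$, and $r_k$ does not depend on the social distribution. So to show $r_k\to0$, it suffices to find one social distribution against which $\phi_k\to0$.

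### A.2 The Trap and the Decoy

Fix a risky $s$, a one-to-one $v$, a state $y$, an outcome $a\in A_s$, and an $m$ that is regular for $(v,y)$. Abbreviate $f(y',t')=f_s(v,m;y',t',a)$. Pick another risky strategy $c$, with $\alpha,\beta,z^N$ as in Assumption 2.

In the next two proofs, all remaining risky strategies are dominated by **Out**. We therefore list states and social distributions only for $(s,c)$.

**Lemma 1.** *If $f(y,t+1)>0$, then $f(y,t)=1-\gamma+\gamma f(ya,t+1)$.*

*Proof.* Take $\eta>0$ and $M>\max\{m,\max v\}$. Choose a payoff $u$ with

$$u_0=m-3\eta,\qquad u_s=v,\qquad u_c(\alpha)=m-2\eta,\qquad u_c(\beta)=M+1.$$

Obtain $u'$ by raising **Out** to $m$ and adding $\eta$ to every risky strategy except $s$. By (Shift), $u\succsim_su'$.

Consider a state $(y',z)$ with $y'\in\{y,ya\}$ and $z\in\{z^N,z^N\alpha\}$, an age $t'\in\{t,t+1\}$, and either social distribution $(a,\alpha)$ or $(a,\beta)$. Applying (1) and (5) at level $m-\eta/2$ gives $\phi_c(u')\to0$. Regularity and (3) give $\phi_0(u')\le1-f(y',t')$. Hence, as $N\to\infty$,

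$$f(y',t')-o(1)\le\phi_s(u')\le\phi_s(u)\le f_s(v,m-4\eta;y',t',a),\tag{6}$$

where the last inequality is (1).

We need two more limits under $u$. First, from state $(y,z^N\beta)$ at age $t+1$ against $(a,\beta)$, applying (2) and (4) to $c$ at level $M$ gives $\phi_c\to1$. So $\phi_s\to0$ there. Second, from state $(y,z^N)$ at age $t$ against $(a,\alpha)$, applying (3) and (4) to $c$ at level $m-5\eta/2$ gives $\phi_0\to0$. So $r_0(u,(y,z^N),t)\to0$.

Only finitely many limits are involved, so they all remain valid if $\eta\to0$ slowly enough as $N\to\infty$. By regularity, both ends of (6) then converge to $f(y',t')$.

Let $\rho=r_s(u,(y,z^N),t)$. Expand $\phi_s(u)$ from $((y,z^N),t)$ according to the first choice. Against $(a,\alpha)$ we obtain

$$f(y,t)=\rho\,[1-\gamma+\gamma f(ya,t+1)]+(1-\rho)\gamma f(y,t+1)+o(1).$$

Against $(a,\beta)$ we obtain

$$f(y,t)=\rho\,[1-\gamma+\gamma f(ya,t+1)]+o(1).$$

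Subtracting gives $(1-\rho)f(y,t+1)\to0$. Thus $\rho\to1$, and the second equation gives the claim. ∎

**Lemma 2.** *If $f(y,t+1)=0$, then $f(y,t)=0$.*

*Proof.* Let $w:A_c\to[-2,2]$ be one-to-one, with $w(\alpha)=2$ and $w(\beta)=-2$. Fix $\eta>0$ and $\Lambda>0$ with $m+\Lambda>\max v$. Set $u_s=u'_s=v$ and

$$u'_0=m,\quad u'_c=m+\Lambda w,\qquad u_0=m+\eta,\quad u_c=m+\eta w.$$

Give the remaining strategies the same payoffs, below $m$, in both. By (Scale), $u\succsim_0u'$. Start both agents at $((y,z^N),t)$ and let $N\to\infty$.

Consider $u'$. Against $(a,\alpha)$, (2) and (4) at level $m+\Lambda$ give $\phi_c\to1$. So the first choice is $c$ with probability tending to one. Against $(a,\beta)$, this leads to state $(y,z^N\beta)$ at age $t+1$. From there, $\phi_s\le f(y,t+1)=0$ by (1) and regularity, and $\phi_c\to0$ by (1) and (4) at level $m-\Lambda$. Thus, from the initial state against $(a,\beta)$,

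$$\phi_0(u)\ge\phi_0(u')\to\gamma.\tag{7}$$

Now consider $u$. Applying (3) and (4) to $c$ at level $m+3\eta/2$, against $(a,\alpha)$, shows that

$$r_0(u,(y',z^N),t')\to0\quad\text{for all }y',t'.\tag{8}$$

So **Out** has vanishing probability at age $t$. By (7), against $(a,\beta)$ it must have probability tending to one at each later age. By (8), an agent who plays $s$ at age $t$ plays **Out** at age $t+1$ with vanishing probability. Hence $s$ has vanishing probability at age $t$ as well, and $\phi_s(u)\to0$.

By (2), $f_s(v,m+3\eta;y,t,a)=0$. Let $\eta\to0$ and use regularity. ∎

### A.3 Constructing the Indices

Define

$$I_s(y,v)=\sup\{m:f_s(v,m;y,0,a)>0\}.$$

This does not depend on $a$, because $f_s(v,m;y,0,a)=0$ exactly when $p_s(v,m;y,t)=0$ for all $t$. By Assumption 1, it lies between $\min v$ and $\max v$. Given $y,v,a$, let

$$L_s(m)=\inf\{n\ge0:I_s(ya^n,v)<m\},$$

with $\inf\emptyset=\infty$ and $\gamma^\infty=0$.

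**Lemma 3.** *Each $I_s(y,\cdot)$ extends uniquely to an invariant function on $\mathbb R^{A_s}$. If $m\ne I_s(ya^n,v)$ for all $n$, then $f_s(v,m;y,t,a)=1-\gamma^{L_s(m)}$ for all $t$.*

*Proof.* If $v'<\lambda v+\kappa$ with $\lambda>0$, then $\langle s,v,m\rangle\succsim_s\langle s,v',\lambda m+\kappa\rangle$ for every $m$. Hence $I_s(y,v')\le\lambda I_s(y,v)+\kappa$. Taking limits in $\kappa$, the same holds when $v'\le\lambda v+\kappa$. This gives monotonicity and, applied in both directions, the affine property. It also shows that $I_s(y,\cdot)$ is 1-Lipschitz in the sup norm. So it extends from the dense set of one-to-one functions with both properties intact.

Next let $m$ be regular for $(v,y)$, and so for every state reachable from $y$. At any such state $y'$, Lemmas 1 and 2 show that $f(y',t)$ is either zero for all $t$ or positive for all $t$. The first case holds if $m>I_s(y',v)$, and the second if $m<I_s(y',v)$. In the second case, $f(y',t)=1-\gamma+\gamma f(y'a,t+1)$. Iterating proves the formula for regular $m$.

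The function $\gamma^{L_s(\cdot)}$ is continuous at every $m$ outside $\{I_s(ya^n,v):n\ge0\}$. Indeed, $L_s$ is locally constant there if it is finite, and tends to infinity there otherwise. Since $f_s$ is monotone in $m$ and the formula holds on a dense set, it holds at all such $m$. ∎

### A.4 The Frequency of Out

From now on, $L_k(\cdot)$ is computed from $x_k,u_k,a_k$.

**Lemma 4.** *If no index $I_k(x_ka_k^n,u_k)$ equals $u_0$, then $\phi_0(u;x,t,a)=\gamma^{\sum_kL_k(u_0)}$.*

*Proof.* Write $L_k=L_k(u_0)$. By (1), a risky strategy is never played when its index is below $u_0$. So $k$ is played at most $L_k$ times, which gives $\phi_0\ge\gamma^{\sum_kL_k}$.

If some $L_s=\infty$, then (3) and Lemma 3, with $m\downarrow u_0$, give $\phi_0=0$. Otherwise we induct on the number of positive $L_k$. If there are none, the claim is immediate.

Suppose $L_s>0$. Choose $\eta>0$ so that all the finitely many indices $I_k(x_ka_k^n,u_k)$ with $n<L_k$ exceed $u_0+2\eta$, and so that no index equals $u_0+\eta$ or $u_0+2\eta$. Define

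$$\tilde u_0=u_0+\eta,\qquad\tilde u_s=u_s,\qquad\tilde u_k=\tilde u_0+\lambda(u_k-\tilde u_0)\quad(k\ne0,s),$$

with $\lambda>0$ small enough that each such $\tilde u_k<u_0+2\eta$. By invariance, $\tilde u$ satisfies the lemma's hypothesis and has the same numbers $L_k$. By (Scale), $\tilde u\succsim_0u$.

By (2) at level $u_0+2\eta$ and Lemma 3, $\phi_s(\tilde u)\ge1-\gamma^{L_s}$. Since $s$ is played at most $L_s$ times, it must almost surely be played in each of the first $L_s$ periods. The inductive hypothesis applies at the resulting state and age. Therefore $\phi_0(u)\le\phi_0(\tilde u)=\gamma^{\sum_kL_k}$. ∎

### A.5 The Order of Experiments

Let $\psi(u;x,a)$ be the vector of lifetime play under the index rule, for $u$ tie-free at $x$.

**Lemma 5.** *If $u$ is tie-free at $x$, then $\phi(u;x,t,a)=\psi(u;x,a)$.*

*Proof.* Fix $x,t,a$. A *level* of a risky strategy $k$ is a term of the sequence $(I_k(x_ka_k^n,u_k))_{n\ge0}$ that is strictly below all earlier terms. The first term counts as a level. The *block* of a level consists of the plays of $k$ that take it from that level to its next one. The block is infinite if there is no next level.

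The index rule plays whole blocks in decreasing order of level, and switches to **Out** forever if it exhausts the levels above $u_0$. Let $\ell_1>\ell_2>\cdots$ be the levels of the blocks that it begins. Let $\psi^n$ be the lifetime play that results from playing its first $n$ blocks and then **Out**. We prove the following by induction.

> $P(n)$: for every tie-free $u$ at which the index rule begins at least $n$ blocks, $\phi_k(u)\ge\psi^n_k$ for all risky $k$.

$P(0)$ is trivial. Note that if $P(n)$ holds and exactly $n$ blocks are begun, then $\phi(u)=\psi^n$. This is because $\phi_0(u)=\psi^n_0$ by Lemma 4, and both vectors sum to one.

Assume $P(n-1)$. Take $u$ with at least $n$ blocks, and let the $n$-th belong to $c$. For risky $k\ne c$, we already have $\phi_k(u)\ge\psi_k^{n-1}=\psi_k^n$. It remains to treat $c$.

Let $\ell'$ be the largest of $u_0$ and the levels below $\ell_n$. It exists because each strategy's levels form a decreasing sequence. Choose $\epsilon>0$ so that all gaps in $\ell_1>\dots>\ell_n>\ell'$ exceed $10\epsilon$. For $\theta\in(-5\epsilon,5\epsilon)^{\mathbb S}$, define

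$$u^\theta_0=\ell_n+\theta_0,\qquad u^\theta_k=u_k+\theta_k\quad(k\ge1).$$

Almost every $\theta$ makes $u^\theta$ tie-free, and we use only such $\theta$. At $u^\theta$, the index rule plays exactly the original first $n$ blocks if $\theta_c>\theta_0$. It plays exactly the first $n-1$ if $\theta_c<\theta_0$.

Fix $\theta\in(-\epsilon,\epsilon)^{\mathbb S}$ with $\theta_0<\theta_c<\theta_k$ for all risky $k\ne c$. For each such $k$, choose $\theta'$ with $\theta'_k\in(4\epsilon,5\epsilon)$, all other coordinates in $(-\epsilon,\epsilon)$, and $\theta'_c<\theta'_0$. By (Shift), $u^{\theta'}\succsim_ku^\theta$. Therefore

$$\phi_k(u^\theta)\le\phi_k(u^{\theta'})=\psi_k^{n-1}=\psi_k^n.$$

Lemma 4 gives $\phi_0(u^\theta)=\psi_0^n$. Since frequencies sum to one, $\phi_c(u^\theta)\ge\psi_c^n$.

Moving from $u^\theta$ to $u$ adds $-\theta_c$ to $c$, adds $-\theta_k<-\theta_c$ to each other risky $k$, and adds less than $-9\epsilon$ to **Out**. So $u\succsim_cu^\theta$, and $\phi_c(u)\ge\psi^n_c$. This proves $P(n)$.

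If finitely many blocks are begun, we are done. Otherwise, letting $n\to\infty$ gives $\phi_k\ge\psi_k$ for all risky $k$. These $\psi_k$ sum to one, so $\phi=\psi$. ∎

### A.6 Recovering the Rule

Let $u$ be tie-free at $x$. It is then tie-free at every state reachable from $x$. Fix any $a$, and let $s$ have the highest index at $x$. If $s=0$, Lemma 5 gives $\phi_0=1$, so $r_0(u,x,t)=1$.

Suppose $s$ is risky. Let $V_k$ be the lifetime play of $s$ when the agent plays $k$ once and then follows the index rule. Lemma 5, applied at $x$ and its successors, gives

$$\psi_s(u;x,a)=\sum_kr_k(u,x,t)V_k.$$

Clearly $V_s=\psi_s>0$ and $V_0=\gamma\psi_s<\psi_s$.

Now take a risky $k\ne s$. Let $\mu_n$ be the minimum of the first $n$ indices of $s$. If $\mu_n<u_0$, the index rule never plays $s$ an $n$-th time. Otherwise it does so after

$$n-1+\sum_{h\ne0,s}L_h(\mu_n)$$

periods, where an infinite value means never. Playing $k$ first replaces $L_k(\mu_n)$ by one plus the corresponding number computed from $x_ka_k$. This leaves the term unchanged if it was positive, and raises it if it was zero. It is zero for $n=1$, so $V_k<\psi_s$.

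It follows that $r_s(u,x,t)=1$. For uniqueness, suppose two families of indices disagree. By continuity they disagree at some $(s,y,v)$ with $v$ one-to-one. Put $u_0$ between the two values, make the other risky strategies dominated, and perturb so that the payoff is tie-free for both families. They then prescribe different choices. ∎

## B Proofs of Theorem 1(b) and Proposition 1

**Lemma 6.** *Let $I$ be invariant and $v,w\in\mathbb R^A$. There is $q\in\Delta(A)$ with $q\cdot v\ge I(v)$ and $q\cdot w\le I(w)$. If $I$ is strictly increasing, $q$ can be chosen with full support.*

*Proof.* Subtract constants so that $I(v)=I(w)=0$. Suppose $I$ is strictly increasing. By Motzkin's theorem of the alternative, either some strictly positive $q$ has $q\cdot v\ge0\ge q\cdot w$, or there are $\lambda,\mu\ge0$ with $\lambda v\le\mu w$ and $\lambda v\ne\mu w$. The second alternative gives $0=I(\lambda v)<I(\mu w)=0$, so the first holds.

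For general $I$, apply this to $I^\epsilon(v)=(1-\epsilon)I(v)+\epsilon\bar v$, where $\bar v$ is the unweighted average of $v$. Then take a limit point as $\epsilon\to0$. ∎

*Remark.* Let $Q_w=\{q:q\cdot w\ge I(w)\}$. The lemma gives $\min_{q\in Q_w}q\cdot v\le I(v)$, with equality at $w=v$. This is the known representation quoted in Section 3.

*Proof of Theorem 1(b).* First suppose the indices are strictly increasing. Let $i$ have payoff $u$ and $j$ have payoff $u'$, with $u\succsim_su'$. Suppose $s$ has a weakly highest index for $j$ at state $x$. Write $I_0(x_0,u_0)=u_0$. By Lemma 6, applied to each risky strategy separately, there is a full-support $\sigma$ with

$$u'_s(\sigma)\ge I_s(x_s,u'_s),\qquad u_s(\sigma)\le I_s(x_s,u_s),$$

$$u'_k(\sigma)\le I_k(x_k,u'_k),\qquad u_k(\sigma)\ge I_k(x_k,u_k)\qquad(k\ne s).$$

Then $s$ is a best reply to $\sigma$ for $j$, and so it is the unique best reply for $i$. Hence

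$$I_s(x_s,u_s)>I_k(x_k,u_k)\quad\text{for every }k\ne s.\tag{9}$$

This is FH's index compatibility, and we finish with the coupling from their Proposition 5. Draw in advance the outcome of the $n$-th play of each strategy, and use the same draws for both agents. We claim that if $j$ plays $s$ an $n$-th time, having played each $k\ne s$ exactly $n_k$ times, then $i$ plays $s$ an $n$-th time having played each $k$ at most $n_k$ times.

By induction, $i$'s counts are at most $n_k$ just after her $(n-1)$-th play of $s$, or at the start if $n=1$. Suppose her count of $k$ equals $n_k$ before she plays $s$ again. Then her states for $s$ and $k$ match $j$'s states at his $n$-th play. By (9), she does not play $k$ again before $s$. This proves the claim. So $i$ makes each play of $s$ no later than $j$ does, and $\phi_s(u)\ge\phi_s(u')$.

For general invariant indices, use the indices $I^\epsilon$ from Lemma 6 and break ties by the fixed order. At each $(u,x)$, the resulting choice agrees with the rule in the theorem for all small $\epsilon$. So lifetime play converges, and the inequality is preserved. ∎

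*Proof of Proposition 1.* Let $u\succsim_su'$. Use common outcome draws as above. Each period, also draw one uniform random variable, and let each agent play $s$ if it falls below her probability of $s$.

Whenever the agents have played $s$ equally often, they have also played the other strategy equally often, so their states agree. In that case, if the $u'$ agent plays $s$, so does the $u$ agent. Thus the $u$ agent's cumulative count of $s$ never falls behind, which gives $\phi_s(u)\ge\phi_s(u')$. ∎

## C Proof of Theorem 2

Let $d_t=\delta^t\pi_t$. We consider only ages with $d_t>0$, and define

$$H_t=\frac1{d_t}\sum_{n>t}d_n.$$

Since lifetimes are not geometric, $\pi_1>0$ and so $H_0>0$. If $H_t$ were constant, every $d_t$ would be positive, and the identity $H_t=(d_{t+1}/d_t)(1+H_{t+1})$ would make $d_t$ geometric. So $H_t$ is not constant.

**Continuity.** The value of playing a given strategy at age $t$ and continuing optimally is continuous in payoffs and in the current belief, under weak convergence. To see this, truncate the problem after finitely many periods. There are then finitely many pure policies, each with a value that is the integral of a polynomial, and the omitted tail is uniformly small. It follows that a strategy that is strictly suboptimal at given payoffs and beliefs is also strictly suboptimal nearby.

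**Strategy 1.** Let its payoffs at $(G,B)$ be $v=(2,-2-2\kappa)$, with $\kappa>0$ chosen below. Give it the prior $\mathrm{Beta}(\epsilon,\epsilon)$. As $\epsilon\to0$, the agent comes to believe that it always yields $G$ or always yields $B$, with equal probabilities. After one or more observations of $G$, her limiting belief is certainty of $G$.

At the limiting prior, if her best alternative is a sure payoff of zero, the value of first trying strategy 1 at age $t$ is

$$g_t=d_t(H_t-\kappa).$$

Never trying it has value zero. In both cases below, strategy 1 in fact always yields $G$. We first fix a small $\eta\in(0,1)$ and then let $\epsilon\to0$.

**Case 1: $H_\tau>H_0$ for some $\tau$.** Choose $\kappa\in(H_0,H_\tau)$, so that $g_0<0<g_\tau$. Use these payoffs, for which $u^i\succsim_1u^j$ by (Shift).

| | Out | Strategy 1 | Strategy 2 |
|---|---|---|---|
| $i$ | $-2\eta$ | $v+\eta$ | $(4,-\eta)$ |
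| $j$ | $0$ | $v$ | $(4,-\eta)$ |

Strategy 2 has prior $\mathrm{Beta}(\epsilon^2,\epsilon)$ and always yields $G$. In the limit, the agent is certain of $B$ before trying it and certain of $G$ afterward.

At limiting beliefs, an untried strategy 2 is strictly suboptimal for $j$. The sequence $g_t$ is finite or tends to zero, and it has a positive term, so it has a last maximizer $t^*$. At age $t^*$, strategy 1 is uniquely optimal for $j$, whether or not he has already tried it. Only finitely many histories arise by that age. So for small $\epsilon$, $\phi_1(u^j)\ge\pi_{t^*}/\sum_t\pi_t>0$.

Since $g_0<0$, strategy 1 is strictly suboptimal for $i$ at age zero when $\eta$ is small. So is **Out**, which pays less than strategy 2. She therefore plays strategy 2 and becomes certain, in the limit, that it pays 4. This exceeds every other payoff, so strategy 2 remains uniquely optimal. Thus for each fixed age, she plays only strategy 2 up to that age once $\epsilon$ is small. Hence $\phi_1(u^i)\to0$.

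**Case 2: $H_t\le H_0$ for all $t$, and $H_\tau<H_0$ for some $\tau\ge1$.** Choose $\kappa\in(H_\tau,H_0)$. Then $g_\tau<0<g_0$, and $g_t\le d_tg_0\le\delta g_0$ for all $t\ge1$. Use these payoffs, for which $u^i\succsim_0u^j$ by (Scale), with $\lambda_1=1$ and $\lambda_2=\eta/2$.

| | Out | Strategy 1 | Strategy 2 |
|---|---|---|---|
| $i$ | $\eta$ | $v$ | $(2\eta,-2\eta)$ |
| $j$ | $0$ | $v$ | $(4,-4)$ |

Strategy 2 always yields $B$. Its prior is a mixture of $\mathrm{Beta}(1/\epsilon,1)$ and $\mathrm{Beta}(1,1/\epsilon)$, with weights proportional to $1$ and $\epsilon^{\tau-1/2}$. The probability of $n$ consecutive outcomes $B$ is asymptotic to $n!\,\epsilon^n$ under the first component, and tends to one under the second. So after $n$ such outcomes, the limiting belief is certainty of $G$ if $n<\tau$, and certainty of $B$ if $n\ge\tau$.

At limiting beliefs, strategy 2 is uniquely optimal for $j$ at ages $0,\dots,\tau-1$, since he expects it to pay 4. At age $\tau$ he expects it to pay $-4$, and $g_\tau<0$, so **Out** is uniquely optimal. So for small $\epsilon$, $\phi_0(u^j)\ge\pi_\tau/\sum_t\pi_t>0$.

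Since $g_0>\max\{0,\sup_{t\ge1}g_t\}$, strategy 1 is uniquely optimal for $i$ at age zero when $\eta$ is small. She then becomes certain, in the limit, that it pays 2, and it remains uniquely optimal at every later age. As in Case 1, this gives $\phi_0(u^i)\to0$. ∎
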